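# Monitoring Finite-State Fairness Properties under Partial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fairness monitor watches one execution of an unknown system and reports a confidence interval for a fairness measure. Henzinger, Kueffner and Mallik built such monitors for partially observed Markov chains (POMCs) with a known bound $\tau$ on the mixing time. Their measures are composed of functions of a bounded window of observations. We replace windows by finite automata with numerical outputs, which can remember events arbitrarily far back. For automata that satisfy a combinatorial condition called *balance*, a running average has error $O(\sqrt{\tau\ln(1/\delta)/t})$ after $t$ observations, with probability $1-\delta$ and from any initial distribution. This holds although the product of the chain with the automaton need not mix. For every strongly connected automaton and all large $\tau$, the best achievable error is zero, of exactly this order, or bounded away from zero. If the automaton is also synchronizing, vanishing error is possible precisely when it is balanced, and deciding this is PSPACE-complete.

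## 1 Introduction

Runtime verification can detect bias in a deployed decision-maker without access to its model. Henzinger, Kueffner and Mallik [1] showed that this remains possible when the system's state is hidden. Their main theorem concerns an *atom*, a bounded function of $n$ consecutive observations. For a stationary, irreducible and aperiodic POMC with mixing time at most $\tau$, they estimate the expected value of a $[0,1]$-valued atom with error

$$\sqrt{\frac{9\,t\,n^2\tau\ln(2/\delta)}{2(t-n+1)^2}},$$

in the form restated in [3].

Bounded windows exclude simple fairness properties. Suppose a bank takes an arbitrary number of internal steps between receiving an application and deciding on it. No window links every decision to the applicant's group, but an automaton with two states does.

We therefore allow atoms computed by finite automata. The difficulty is that $\tau$ describes the system, and does not bound how fast the automaton forgets. Even with independent observations, the automaton can keep its state for arbitrarily long. Some such atoms can be monitored and others cannot. Our results locate the boundary.

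- **Theorem 1** extends the theorem of [1] to all *balanced* atoms, without stationarity. Every window atom is balanced, and for these the factor $n^2\tau$ becomes $O(n+\tau)$.
- **Theorem 2** determines the optimal error of every strongly connected atom under the assumptions of [1], for large $\tau$ and up to constants depending on the atom. Whenever any monitor has vanishing error, ours, run on an associated automaton, has the optimal order in $\tau$, $t$ and $\delta$, unless the value is constant. Rates such as $t^{-1/3}$ never occur.
- **Theorem 3** shows that deciding balance is PSPACE-complete.

The main step is to show that, for a balanced atom, the automaton's starting state changes the expected total output by only $O(\tau)$, however long the run is. We prove this by following sets of automaton runs through a bounded number of time scales. The proofs are in the appendices.

### 1.1 Related Work

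The successors [2,3] of [1] add guarantees that hold at all times simultaneously, but their POMC monitors retain bounded windows. Ferrère et al. [4] monitor frequency properties with asymptotic guarantees. Daca et al. [5] handle unbounded properties using visible states and a lower bound on transition probabilities. The optimal sequential tests of Sethi et al. [6] also use visible states.

Concentration inequalities for Markov chains and mixing processes [7–10] can be applied to the product of the system and the automaton. They then need a quantitative dependence bound for that product, which a bound on $\tau$ does not provide. Paulin's bounded-differences inequality [7] applies when changing one letter changes the total output by a bounded amount. This covers the atoms of *finite spread* defined below, a form of the twins property of weighted automata [11]. We regard that case, including the order $n+\tau$ for windows, as a consequence of known methods. The contributions here are the general balanced case, its converse and its complexity, for which we know of no earlier result.

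Our atoms are deterministic limit-average automata [12]. The passage from a bias bound to a tail bound follows the telescoping method of Rio [13, Ch. 2]. Images of minimal size are a standard tool in the theory of synchronizing automata [14].

## 2 Preliminaries

### 2.1 Notation

The observation alphabet $\Sigma$ is finite. We write $w_{i..j}$ for $w_i\cdots w_j$. For distributions, $\|\cdot\|$ is the total variation distance.

### 2.2 Partially Observed Markov Chains

A POMC $\mathcal M$ consists of a Markov chain $Q_0,Q_1,\dots$ on a countable set, with transition matrix $M$, and a labeling $\ell$ of its states by letters. The observations are $W_i=\ell(Q_i)$ for $i\ge1$. A subscript on $\mathbb P$ or $\mathbb E$ specifies the value or distribution of $Q_0$.

**Assumption 1.** There is a stationary distribution $\pi$, and $\|M^\tau(x,\cdot)-\pi\|\le 1/4$ for all states $x$, where the integer $\tau\ge1$ is known.

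By submultiplicativity [15, Ch. 4], for $t\ge j\tau$,

$$\|M^t(x,\cdot)-M^t(y,\cdot)\|\le2^{-j},\qquad \|M^t(x,\cdot)-\pi\|\le2^{-j}. \tag{1}$$

A POMC is *standard* if it has finite mixing time, is irreducible, and starts in $\pi$. These are the POMCs of [1].

### 2.3 Register Monitors

As in [1], a monitor updates finitely many registers after each observation and outputs an interval. Our lower bounds apply to arbitrary functions from observed words to intervals.

## 3 Monitoring Finite-State Fairness Properties

### 3.1 Finite-State Atoms

A *finite-state atom* $f$ consists of a finite set $S$, an initial state $s_0$, deterministic transitions $p\mapsto p\sigma$ for $\sigma\in\Sigma$, and weights $g(p,\sigma)\in[0,1]$. Other ranges can be rescaled. Let $G(p,w)$ be the total weight of the run from $p$ on $w$. The value of the atom is

$$f(\mathcal M)=\lim_{t\to\infty}\frac1t\,\mathbb E\,G(s_0,W_{1..t}).$$

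To see that the limit exists, fix a hidden state $x$ with $\pi(x)>0$. Excursions from $x$ are i.i.d. with finite mean length, and the automaton's states at visits to $x$ form a finite Markov chain. Hence $G(p,W_{1..t})/t$ converges almost surely, to a limit that depends only on the recurrent class this finite chain enters.

The atom is *strongly connected* if every state is reachable from every other. It is *synchronizing* if some word sends all states to one state. Its *spread* is

$$\Delta(f)=\sup_{p,p',w}|G(p,w)-G(p',w)|.$$

**Example 1 (Windows).** An atom of arity $n$ from [1] is computed by storing the last $n-1$ letters. Its spread is at most $n-1$. On standard POMCs its value agrees with that of [1].

**Example 2 (Delayed decisions).** Let $\mathtt A,\mathtt B$ denote applications from two groups, $\mathtt Y,\mathtt N$ decisions, and $\mathtt X$ an internal step. A two-state automaton records whether the last letter other than $\mathtt X$ was $\mathtt A$.

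- (a) Weight 1 on reading $\mathtt Y$ in that state, and 0 elsewhere, gives the rate of loans granted to group $\mathtt A$. The spread is 1.
- (b) Weight 1 on reading $\mathtt X$ in that state, and 0 elsewhere, gives the fraction of time that group $\mathtt A$ spends waiting. The spread is infinite.

### 3.2 Role of Periodicity

To compare starting states, we run the automaton on pairs. Put $U=S\times S$ and $N=|U|$. For $k=(p,p')\in U$, let

$$kw=(pw,p'w),\qquad D(k,w)=G(p,w)-G(p',w).$$

A *team* is a nonempty set $K\subseteq U$. The *team graph* has an edge $K\to K\sigma$ for every letter $\sigma$ with $|K\sigma|=|K|$. The edge has weight $\sum_{k\in K}D(k,\sigma)$.

Consider a strongly connected component of this graph that contains a closed walk. It is *aperiodic* if the lengths of its closed walks have greatest common divisor 1, and *periodic* otherwise.

**Definition 1.** An atom is *balanced* if every closed walk in an aperiodic component of its team graph has weight zero.

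Finite spread implies balance, since repeating a closed walk of nonzero weight makes some $D(k,\cdot)$ unbounded. Example 2(b) is unbalanced, because $\mathtt X$ gives a loop of weight 1 at a team with one pair. The next two atoms are balanced and have infinite spread.

**Example 3 (Periodic audits).** Count $\mathtt Y$ only at every seventh step, using a clock in $\mathbb Z_7$. A team in an aperiodic component is invariant under advancing both clocks by one. Its weights therefore cancel on every letter.

**Example 4 (Turn taking).** Output 1 as long as $\mathtt A$ and $\mathtt B$ have strictly alternated since the last reset letter. An edge of nonzero weight needs a pair with one intact and one broken state. A closed walk at such a team contains no reset, and all its powers alternate. Its length is therefore even.

### 3.3 Problem Statement

A monitor is *sound* for a class of POMCs if, for every member $\mathcal M$ and every time $t$, its interval contains $f(\mathcal M)$ with probability at least $1-\delta$.

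**Problem 1.** Let $\varepsilon_f^*(\tau,t,\delta)$ be the infimum of the radii that can be guaranteed at time $t$ by a monitor that is sound for all standard POMCs with mixing time at most $\tau$. Determine the order of $\varepsilon_f^*$, and construct a monitor that attains it.

## 4 Construction of the Monitor

### 4.1 A Point Estimator for the Atoms

We use the average $G(s_0,W_{1..t})/t$. Unlike the estimator in [1], it can be biased. The next proposition bounds the bias.

**Proposition 1.** *Let $f$ be balanced, let $\mathcal M$ satisfy Assumption 1, and put*

$$\beta=2\tau+\min\{\Delta(f),\ 2^{12N(N+3)}\tau\}.$$

*For every hidden state $x$, every $p\in S$ and every $t$,*

$$|\mathbb E_xG(p,W_{1..t})-t f(\mathcal M)|\le\beta .$$

### 4.2 The Atomic Monitor

**Algorithm 1.**

- *Init():* set $p\gets s_0$, $t\gets0$ and $y\gets0$.
- *Next($\sigma$):*
  1. Set $y\gets y+g(p,\sigma)$, then $p\gets p\sigma$ and $t\gets t+1$.
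  2. Set $\varepsilon\gets2\sqrt{(\beta+1)\ln(3/\delta)/t}$.
  3. Return $[y/t-\varepsilon,\ y/t+\varepsilon]$.

**Theorem 1 (Monitoring balanced atoms).** *For every balanced atom, Algorithm 1 is sound for all POMCs satisfying Assumption 1, with any initial distribution. It stores one automaton state and two numbers. Each observation costs one automaton transition and $O(1)$ arithmetic operations.*

For a window of length $n$, the radius is at most $2\sqrt{(n+2\tau)\ln(3/\delta)/t}$.

### 4.3 The Complete Monitor

Balanced atoms can replace window atoms in the expressions of [1]. For an expression with $k$ atoms, run Algorithm 1 on each with failure probability $\delta/k$, and combine the outputs by interval arithmetic. A union bound gives soundness. For instance, Example 2(a) yields a monitor for demographic parity with unbounded decision delays. Replacing $\delta$ by $\delta/(t(t+1))$ at time $t$ makes all outputs correct simultaneously with probability at least $1-\delta$.

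## 5 Limits of Monitoring

Let $f$ be strongly connected. Its *averaged atom* $\bar f$ has as states the sets $Z=Sw$ of minimum size. Its transitions are $Z\mapsto Z\sigma$, with weights $|Z|^{-1}\sum_{p\in Z}g(p,\sigma)$. Its initial state is any such set containing $s_0$.

By minimality, runs from distinct states of $Z$ never merge. The total weight is therefore

$$\bar G(Z,w)=|Z|^{-1}\sum_{p\in Z}G(p,w). \tag{2}$$

If $f$ is synchronizing, then $\bar f=f$.

**Theorem 2 (Solution of Problem 1).** *Let $f$ be strongly connected. There are constants $\tau_0,c,C>0$, depending only on $f$, such that the following holds for all $\tau\ge\tau_0$, $t\ge1$ and $\delta\le1/16$.*

1. *If $f$ is constant on standard POMCs, then $\varepsilon_f^*=0$.*
2. *If $f$ is not constant, $\bar f$ is balanced, and $f=\bar f$ on standard POMCs, then*
$$c\min\Big\{1,\sqrt{\tfrac{\tau\ln(1/\delta)}t}\Big\}\le\varepsilon_f^*\le C\min\Big\{1,\sqrt{\tfrac{\tau\ln(1/\delta)}t}\Big\}.$$
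*Algorithm 1 for $\bar f$, with its output clipped to $[0,1]$, attains the upper bound.*
3. *In every other case, $\varepsilon_f^*\ge c$. Moreover, there is a fixed standard POMC on which every sound monitor, at each time, has radius at least $c$ with probability at least $1-2\delta$.*

In particular, a strongly connected synchronizing atom can be monitored with vanishing error for every $\tau$ if and only if it is balanced. Thus the loan rate in Example 2(a) can be monitored, and the waiting time in Example 2(b) cannot.

**Theorem 3.** *Deciding whether an atom with rational weights is balanced is PSPACE-complete, even for strongly connected synchronizing atoms.*

## 6 Conclusion

A mixing-time bound on a hidden system suffices to monitor many properties with unbounded memory. For strongly connected automata, it gives the square-root rate whenever it gives vanishing error for all $\tau$.

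Three questions remain. The constant in Proposition 1 is exponential in a polynomial of $|S|$ when the spread is infinite, and we do not know whether a polynomial suffices. We give no decision procedure for the condition $f=\bar f$ when $f$ is not synchronizing. Finally, Theorem 2 does not classify atoms that are not strongly connected.

## A Proof of Claims in Sec. 4.1

Fix a balanced atom and a POMC satisfying Assumption 1. Put $a=2^{2N+6}$ and $\alpha=1/a$. Define

$$h_i(x,k)=\mathbb E_xD(k,W_{1..i}),\qquad b(t)=\max\Big\{1,\ \max_{i\le t}\|h_i\|_\infty\Big\}.$$

Then $b(\tau)\le\tau$, and the Markov property gives $b(jt)\le j\,b(t)$ for positive integers $j,t$.

The *rank* of a word $w$ is $|Uw|$. It is at most the rank of any factor of $w$. For a given $\rho$ and $I\subseteq U$, let

$$\zeta(I)=\min\{t\ge0:|IW_{1..t}|<\rho\}.$$

We use two kinds of time scale.

- An integer $L\ge\tau$ is *$\rho$-good* if, from every hidden state, $W_{1..L}$ has rank at most $\rho$ with probability at least $9/10$.
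- An integer $H\ge2$ is *$\rho$-safe* if $\mathbb E_\pi\gamma^{\zeta(U)}\le\alpha$, where $\gamma=1-1/H$ and $\gamma^\infty=0$.

Between a good scale and a safe scale, the rank is typically exactly $\rho$. The first lemma shows that $b$ grows by a bounded factor over this range, however long it is.

**Lemma 1.** *If $L$ is $\rho$-good and $H\ge a^2L$ is $\rho$-safe, then $b(H)\le a^3b(L)$.*

*Proof.* Write $k_t=kW_{1..t}$, and define $I_t,K_t$ in the same way for sets. Let $P$ be the transition operator of the chain $(Q_t,k_t)$. Put

$$h=\sum_{i\ge0}\gamma^iP^ih_1,\qquad R=\|h\|_\infty<\infty .$$

Since $h_1=h-Ph+Ph/H$, we have

$$h_t=h-P^th+\frac1H\sum_{i=1}^tP^ih. \tag{3}$$

Thus $b(H)\le\max\{1,3R\}$, and it suffices to prove $R\le a^2b(L)$. Suppose instead that $R>a^2b(L)$. Swapping the two states of a pair negates $h$, so $\sup h=R$.

**Step 1: costs.** Define the nonnegative functions

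$$\phi(x,k)=1-h(x,k)/R,\qquad\psi(x,I)=\mathbb E_x\gamma^{\zeta(I)} .$$

For a team $K\subseteq I$, the *cost* of $(x,I,K)$ is

$$\Lambda(x,I,K)=\psi(x,I)+\sum_{k\in K}\phi(x,k).$$

Call the triple a *configuration* if $|I|=\rho$. If $|I|<\rho$, its cost is at least 1.

By (3), the mean of $\phi(Q_t,k_t)$ exceeds its initial value by at most $b(t)/R+t/H$. Also,

$$\mathbb E_x\psi(Q_t,I_t)=\mathbb E_x\gamma^{(\zeta(I)-t)^+}\le\psi(x,I)+t/H.$$

Let $t_0=(2N+6)\tau+L$. For $t\le t_0+1\le(2N+8)L$, both $b(t)/R$ and $t/H$ are at most $(2N+8)\alpha^2$. Since $(2N+1)(2N+8)\le a$, the cost $\Lambda_t=\Lambda(Q_t,I_t,K_t)$ satisfies

$$\mathbb E\Lambda_t\le\Lambda_0+\alpha\qquad(t\le t_0+1). \tag{4}$$

**Step 2: a configuration of cost at most $6\alpha$.** Let $J_t=UW_{t-L+1..t}$. Start from $(x,k)$ with $\phi(x,k)\le\alpha$. Then $k_{t_0}\in J_{t_0}$ and $\mathbb E\phi(Q_{t_0},k_{t_0})\le2\alpha$.

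By (1), the law of $Q_{t_0-L}$ is within $\alpha$ of $\pi$. Since $H$ is safe,

$$\mathbb E\psi(Q_{t_0},J_{t_0})\le\mathbb E\psi(Q_{t_0-L},U)+L/H\le3\alpha .$$

So $(Q_{t_0},J_{t_0},\{k_{t_0}\})$ has mean cost at most $5\alpha$. With probability at least $9/10$ we have $|J_{t_0}|\le\rho$, and some such outcome has cost at most $6\alpha<1$. That outcome is a configuration.

**Step 3: progress.** Order the components of the team graph by increasing team size, and within each size so that edges between components go forward. Let $\omega(\mathcal C)$ be the infimum of the costs of configurations whose team lies in the component $\mathcal C$.

*Claim. If $\omega=\omega(\mathcal C)\le1/2$, there is a later component $\mathcal C'$ that has either*

- *the same team size and $\omega(\mathcal C')\le\omega+20\alpha$, or*
- *a larger team size and $\omega(\mathcal C')\le2(\omega+20\alpha)$.*

To prove it, start from a configuration $(x,I,K)$ with $K\in\mathcal C$ and $\Lambda_0\le\omega+\alpha$. As long as $|I_t|=\rho$, no two runs from $I$ have merged, so $K_0,\dots,K_t$ is a walk in the team graph.

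*Case 1: $\mathcal C$ is not periodic.* Let $T\le\infty$ be the first time at which $|I_t|<\rho$ or $K_t$ lies in a periodic component. By balance, every closed subwalk before time $T$ has weight zero. Erasing these subwalks leaves a simple path, so

$$\Big|\sum_{k\in K}D(k,W_{1..t})\Big|\le N2^N\le\alpha R\qquad(t\le T).$$

The discounted weight collected up to time $T$ is a convex combination of these partial sums. The strong Markov property therefore gives

$$\sum_{k\in K}h(x,k)\le\alpha R+\mathbb E\Big[\gamma^T\sum_{k\in K}h(Q_T,k_T)\Big].$$

Since $T\le\zeta(I)$, we also have $\psi(x,I)=\mathbb E[\gamma^T\psi(Q_T,I_T)]$. Substituting $h=R(1-\phi)$ and combining the two relations yields

$$\mathbb E\big[(1-\gamma^T)|K|+\gamma^T\Lambda_T\big]\le\Lambda_0+\alpha\le\omega+2\alpha<1 .$$

As $|K|\ge1$, some outcome has $T<\infty$ and $\Lambda_T\le\omega+2\alpha$. On this outcome $|I_T|=\rho$. Hence $K_T$ lies in a periodic component reachable from $\mathcal C$, and the first alternative holds.

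*Case 2: $\mathcal C$ is periodic.* Suppose the first alternative fails, and let $t\in\{t_0,t_0+1\}$. If $|I_t|=\rho$ and $K_t\in\mathcal C$, then $\Lambda_t\ge\omega$. On every other outcome, $\Lambda_t>\omega+20\alpha$. Thus $\Lambda_t-\omega$ is nonnegative, and by (4) its mean is at most $2\alpha$. By Markov's inequality, with probability at least $9/10$,

$$\Lambda_t\le\omega+20\alpha,\qquad|I_t|=\rho,\qquad K_t\in\mathcal C. \tag{5}$$

The law of $(Q_t,J_t)$ is obtained from that of $Q_{t-L}$ by a kernel that does not depend on $t$. By (1), the laws for $t=t_0$ and $t=t_0+1$ are within $2\alpha$. Couple a run of length $t_0$ with a run of length $t_0+1$ so that these final pairs agree with probability at least $1-2\alpha$.

With probability at least $1-2\alpha-3/10>0$, both runs satisfy (5) and end with the same pair $(y,J)$, where $|J|\le\rho$. Since $I_t\subseteq J_t$ and $|I_t|=\rho$, both runs then have $I_t=J$.

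Let $K'$ and $K''$ be their final teams. If $K'=K''$, appending a walk back to $K$ would give closed walks of consecutive lengths in the periodic component $\mathcal C$. So $K'\ne K''$. The configuration $(y,J,K'\cup K'')$ has a larger team and cost at most $2(\omega+20\alpha)$. This proves the claim.

**Step 4: contradiction.** Apply the claim repeatedly, starting from Step 2. The team size increases at most $N-1$ times. During the first $2^N$ applications, the value of $\omega$ is therefore at most

$$2^{N-1}(6+20\cdot2^N)\alpha<1/2 .$$

So the claim can be applied $2^N$ times, each time reaching a later component. But there are fewer than $2^N$ components. ∎

**Lemma 2.** *For all $t$, $b(t)\le a^{6N}\tau=2^{12N(N+3)}\tau$.*

*Proof.* Let $L$ be $\rho$-good. We show that either $\sup_tb(t)\le a^6b(L)$, or there is a $(\rho-1)$-good $L'$ with $b(L')\le a^6b(L)$. This suffices, because $\tau$ is $N$-good and no integer is $0$-good.

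Consider the integers $2^ja^2L$ for $j\ge0$. If all are $\rho$-safe, Lemma 1 gives the first alternative. Otherwise let $H$ be the first that is not. Then $b(H)\le2a^3b(L)$: use Lemma 1 at $H/2$ if $j\ge1$, and $b(a^2L)\le a^2b(L)$ if $j=0$. Moreover,

$$\alpha<\mathbb E_\pi\gamma^{\zeta(U)}\le\mathbb P_\pi(\zeta(U)\le aH)+e^{-a}.$$

Start from any hidden state and wait $a\tau\le aH$ steps. By (1), the next $aH$ letters form a word of rank less than $\rho$ with probability at least $\alpha-e^{-a}-2^{-a}\ge\alpha/2$. The probability that $5a$ consecutive attempts all fail is at most $e^{-5/2}<1/10$. Hence $L'=10a^2H$ is $(\rho-1)$-good, and

$$b(L')\le20a^5b(L)\le a^6b(L).\qquad∎$$

*Proof of Proposition 1.* Let $u_t(x,p)=\mathbb E_xG(p,W_{1..t})$. By Lemma 2 and the definition of the spread,

$$|u_t(x,p)-u_t(x,p')|\le\beta-2\tau .$$

We show by induction that $\sup u_t-\inf u_t\le\beta$. This is clear for $t\le\tau$. For $t>\tau$, use (1) to couple any two runs so that their hidden states agree at time $\tau$ with probability at least $1/2$. Their expected totals then differ by at most

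$$\tau+\tfrac12(\beta-2\tau)+\tfrac12\beta=\beta .$$

The sequence $\sup u_t$ is subadditive and $\inf u_t$ is superadditive. After division by $t$, both converge to $f(\mathcal M)$. Fekete's lemma gives $\inf u_t\le tf(\mathcal M)\le\sup u_t$, which completes the proof. ∎

## B Proof of Thm. 1

Let $X_t=G(s_0,W_{1..t})-tf(\mathcal M)$ and $\xi_j=X_j-X_{j-1}\in[-1,1]$. By Proposition 1,

$$|\mathbb E[X_t-X_j\mid Q_0,\dots,Q_j]|\le\beta\qquad(0\le j\le t).$$

Telescoping $e^{\theta X_t}$, and then each exponential in $\sum_i\xi_ie^{\theta X_{i-1}}$, gives the identity

$$e^{\theta X_t}=1+\theta X_t+\sum_{j=1}^te^{\theta X_{j-1}}\Big(e^{\theta\xi_j}-1-\theta\xi_j+\theta(e^{\theta\xi_j}-1)(X_t-X_j)\Big).$$

Let $0<\theta\le1/(2\beta+2)$ and $m_t=\mathbb Ee^{\theta X_t}$. Taking expectations,

$$m_t\le\tfrac32+\kappa\sum_{j=0}^{t-1}m_j,\qquad\kappa=e^\theta-1-\theta+\beta\theta(e^\theta-1).$$

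Since $e^\theta-1-\theta\le0.6\,\theta^2$ for $0<\theta\le1/2$, we have $\kappa\le(\beta+1)\theta^2$. By induction, $m_t\le\frac32(1+\kappa)^t$. The same bound holds for $-X_t$.

For $\varepsilon\le1$, Markov's inequality with $\theta=\varepsilon/(2\beta+2)$ gives

$$\mathbb P(|X_t|\ge t\varepsilon)\le3\exp\Big(-\frac{t\varepsilon^2}{4(\beta+1)}\Big).$$

For $\varepsilon>1$ the probability is zero. The radius in Algorithm 1 makes the right-hand side equal to $\delta$. The resource bounds are immediate. ∎

## C Proof of Thm. 2

Part 1 is trivial. The upper bound in Part 2 is Theorem 1 applied to $\bar f$.

### C.1 The Lower Bound in Part 2

Take standard POMCs $\mathcal M_0,\mathcal M_1$ with disjoint state spaces, stationary distributions $\pi_0,\pi_1$ and values $v_0<v_1$. Put $v=v_1-v_0$. Let $\beta_0$ be a bound from Proposition 1 that is valid for $\bar f$ on both.

Let $\tau\ge16\beta_0/v$ and $\lambda=2/\tau$. For $\theta\in[1/4,3/4]$, define $\mathcal N_\theta$ on the union of the state spaces. It starts in $(1-\theta)\pi_0+\theta\pi_1$. At each step it restarts from this distribution with probability $\lambda$, and otherwise follows the current chain. It is standard, and its mixing time is at most $\tau$ because $(1-\lambda)^\tau<1/4$.

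Applying Proposition 1 between consecutive restarts gives

$$|\bar f(\mathcal N_\theta)-(1-\theta)v_0-\theta v_1|\le\lambda\beta_0\le v/8 .$$

So the values at $\theta=1/4$ and $\theta=3/4$ differ by at least $v/4$. Divide $[1/4,3/4]$ into

$$j=\Big\lceil\sqrt{3(1+\lambda t)/\ln(1/\delta)}\Big\rceil$$

equal parts. Some adjacent endpoints $\theta,\theta'$ have values at least $v/(4j)$ apart.

The parameter affects only the choices between $\pi_0$ and $\pi_1$, and $1+\lambda t$ such choices are made on average by time $t$. By the chain rule and data processing, the relative entropy between the two laws of $W_{1..t}$ satisfies

$$\mathrm{KL}\le(1+\lambda t)\frac{(\theta-\theta')^2}{\theta'(1-\theta')}\le\frac{4(1+\lambda t)}{3j^2}\le\frac49\ln\frac1\delta<\ln\frac1{4\delta}.$$

The Bretagnolle–Huber inequality [16, Lemma 2.6] says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, which here exceeds $2\delta$. A sound monitor of radius less than $v/(8j)$ would give a test with sum at most $2\delta$. Hence $\varepsilon_f^*\ge v/(8j)$. The bound follows because $j\le5\max\{1,\sqrt{t/(\tau\ln(1/\delta))}\}$. ∎

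### C.2 Part 3

**Lemma 3.** *Let $M_\eta$ be transition matrices on a common labeled state space, with $\sup_x\|M_\eta(x,\cdot)-M_0(x,\cdot)\|\le\eta$. Suppose $M_0$ has finite mixing time. Then the mixing times of $M_\eta$ are bounded for small $\eta$. For each $t$, the stationary law of $W_{1..t}$ under $M_\eta$ converges to that under $M_0$ as $\eta\to0$.*

*Proof.* Choose $j$ such that any two rows of $M_0^j$ are within $1/8$. For $\eta\le1/(16j)$, any two rows of $M_\eta^j$ are within $1/4$. Thus $M_\eta$ has a unique stationary distribution $\pi_\eta$ and mixing time at most $j$. Stationarity gives $\|\pi_\eta-\pi_0\|\le j\eta+\|\pi_\eta-\pi_0\|/8$. Finally, the two laws of $W_{1..t}$ are within $\|\pi_\eta-\pi_0\|+t\eta$. ∎

**Lemma 4.** *Let $\mathcal M$ be standard. Suppose there are a hidden state $x$ and a state $p^*\in S$ such that each $p\in S$ is sent to $p^*$ by the observations along some positive-probability path from $x$ to $x$. Then $f(\mathcal M)=\bar f(\mathcal M)$.*

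*Proof.* The automaton's states at visits to $x$ form a finite chain with one recurrent class. By Sec. 3.1, $G(p,W_{1..t})/t$ has the same almost sure limit for all $p$. Now apply (2). ∎

In each of the two cases below, we construct two families of standard POMCs with bounded mixing times. As $\eta\to0$, their observation laws converge to those of one standard POMC $\mathcal M$, while their values stay at least $2c>0$ apart.

This proves Part 3. Indeed, take $\tau_0$ above the mixing times and fix $t$. Under $\mathcal M$, the interval of a sound monitor contains both values with probability at least $1-2\delta-o(1)$. Letting $\eta\to0$ gives the claim.

**Case 1: $\bar f$ is unbalanced.** In the team graph of $\bar f$, choose a team $K$ in an aperiodic component and a closed walk $u$ at $K$ of nonzero weight. By aperiodicity there is another closed walk $u'$ at $K$ whose length is coprime to $|u|$.

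Let $B_1,B_2,\dots$ be i.i.d. words in $\{u,u'\}$. Choose both probabilities positive and such that the mean weight is nonzero. Concatenating these blocks defines a finite irreducible aperiodic POMC, whose hidden state is the current block and position. Let $\mathcal M$ be its stationary version.

For each state $Z$ of $\bar f$, the limit

$$V(Z)=\lim_{j\to\infty}\frac{\mathbb E\,\bar G(Z,B_1\cdots B_j)}{j\,\mathbb E|B_1|}$$

exists, as a Cesàro limit for a finite chain. Both blocks permute $K$. Hence $\sum_{(Z,Z')\in K}(V(Z)-V(Z'))$ is the mean weight of a block divided by its mean length, which is nonzero. So $V$ is not constant.

Fix $Z$, a nonempty word $z$ with $Sz=Z$, and a state $p'\in Z$. By strong connectivity, each $p\in S$ has a word $w_p$ with $pw_pz=p'$. Define the standard POMC $\mathcal M_{Z,\eta}$ by replacing each block, independently with probability $\eta$, by $w_pz$ for a uniformly random $p$.

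Lemma 3 applies to this family, with limit $\mathcal M$. Lemma 4 also applies, with $x$ the last position of $u$ and $p^*=p'u$.

By minimality of $|Z|$, each block $w_pz$ sends every state of $\bar f$ to $Z$. After the first such block, the run of $\bar f$ therefore splits into i.i.d. cycles. Each cycle consists of a geometric number of original blocks read from $Z$, with mean $(1-\eta)/\eta$, followed by one block of bounded length. The renewal-reward theorem gives

$$f(\mathcal M_{Z,\eta})=\bar f(\mathcal M_{Z,\eta})\longrightarrow V(Z)\qquad(\eta\to0).$$

Two states with different values of $V$ give the required families.

**Case 2: $\bar f$ is balanced, but $f(\mathcal M)\ne\bar f(\mathcal M)$ for a standard $\mathcal M$.** Add one new hidden state for each letter, labeled by that letter. From an old state, move to a uniformly random new state with probability $\eta$, and otherwise follow $\mathcal M$. From a new state, move with equal probability to a uniformly random new state or to a state drawn from $\pi$. Let $\mathcal M_\eta$ be the stationary version.

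Lemma 3 applies, with limit $\mathcal M$. Lemma 4 applies at the new state for any letter $\sigma$, with $p^*=s_0\sigma$, because every word ending in $\sigma$ labels a path from that state to itself. So $f(\mathcal M_\eta)=\bar f(\mathcal M_\eta)$.

By Proposition 1, the expected average weight of $\bar f$ over $t$ steps is within $O(1/t)$ of $\bar f(\mathcal M_\eta)$, uniformly for small $\eta$. Letting $\eta\to0$ and then $t\to\infty$ gives

$$f(\mathcal M_\eta)\longrightarrow\bar f(\mathcal M)\ne f(\mathcal M).$$

The family $\mathcal M_\eta$ and the constant family $\mathcal M$ are as required. ∎

## D Proof of Thm. 3

**Membership.** An atom is unbalanced if and only if some team has a simple cycle of nonzero weight and two closed walks of consecutive lengths. An aperiodic strongly connected graph on $m$ vertices has closed walks of every length at least $(m-1)^2+1$ at each vertex (Wielandt's bound). So all three walks can be taken of length at most $4^N$. They can be guessed letter by letter in polynomial space, and Savitch's theorem applies.

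**Hardness.** It is PSPACE-complete to decide whether given deterministic finite automata $\mathcal A_0,\dots,\mathcal A_{m-1}$ over an alphabet $\Gamma$ accept a common word [17]. We build an atom that is unbalanced exactly when they do.

Its alphabet is $(\Gamma\times\{0,1\})\cup\{\diamond,\#,\mathtt R\}$. It has a dead state $\bot$ and live states $(i,j,q,e)$. Here $i\in\mathbb Z_m$ is a clock, $q$ is a state of $\mathcal A_j$, and $e\in\{0,1,\diamond\}$ is a flag. Let $s_i=(i,i,q_i^{\rm in},0)$, where $q_i^{\rm in}$ is the initial state of $\mathcal A_i$.

The letter $\mathtt R$ sends every state to $s_0$. Every other letter fixes $\bot$. On a live state it advances the clock by one and acts as follows.

- A letter $(\sigma,e')$ requires $e=e'$. It applies $\sigma$ to $q$ and flips the flag.
- The letter $\diamond$ requires $e\ne\diamond$. It sets the flag to $\diamond$.
- The letter $\#$ requires $q$ to be accepting. It leads to $s_{i+1}$.

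A failed requirement leads to $\bot$. Transitions from live states have weight 1, and those from $\bot$ have weight 0. Keep only the states reachable from $s_0$. The atom has polynomial size, and $\mathtt R$ makes it strongly connected and synchronizing.

Suppose all the automata accept $w$. Let $\hat w$ be $w$ with marks $0,1,0,\dots$. The words $\hat w\#$ and $\hat w\diamond\#$ have consecutive lengths, and each advances the index of $s_i$ by its length. So all $s_i$ are reachable, and $\bot$ is reached by $\diamond\diamond$. Both words are closed walks of positive weight at the team $\{(s_i,\bot):i\in\mathbb Z_m\}$. The atom is therefore unbalanced.

Conversely, suppose the atom is unbalanced. Then some team $K$ in an aperiodic component contains a pair with exactly one live state. No closed walk at $K$ contains $\mathtt R$, since after $\mathtt R$ the two states of every pair are equal.

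Each closed walk at $K$ permutes $K$, so one of its powers fixes every pair. Since it cannot revive $\bot$, it maps the nonempty set $Y$ of live states occurring in $K$ into itself. The lengths of these walks have greatest common divisor 1, so every clock value occurs in $Y$.

Take a closed walk $u$ at $K$ of odd length. All states of $Y$ survive $uu$. If $u$ contained no $\#$, then $uu$ would either repeat $\diamond$ without clearing the flag, or break the alternation of marks. So $u$ contains $\#$.

Consider two consecutive occurrences of $\#$ in $uu$. After the first, the runs from $Y$ occupy all the states $s_i$. They all survive the second. Hence every $\mathcal A_i$ accepts the word over $\Gamma$ read in between. ∎
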